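# A short proof of the stability theorems for an SIS diffusion process with indirect spreading on a hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Liu, Jardón-Kojakhmetov and Cao analyzed a susceptible-infected-susceptible (SIS) process with three-body interactions and shared resources, assuming a strongly connected pairwise graph. Their central theorem gives a unique, globally exponentially stable endemic equilibrium when the reproduction number exceeds one and both the higher-order rates and the resource-to-person rates are small. In this paper, we prove it by counting the degrees of monomials in logarithmic coordinates. The resource-to-person rates need not be small, and the higher-order rates need only satisfy an explicit bound determined by the pairwise and recovery rates. The same count proves the local stability of any equilibrium whose infection levels are all at least $2/3$. We also recover the accompanying results on the healthy state, on the existence of endemic equilibria, and on the coexistence of two viruses that can invade each other. No fixed-point theorem and no earlier result on epidemic models is used.

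**Key words.** SIS model, Indirect transmission, Hypergraphs, Monotone systems, Contraction

**AMS subject classifications.** 05C65, 34C12, 34D23, 92D30

## 1. Introduction

Compartmental models are a basic tool for predicting whether an infection, or a piece of information, dies out or persists. For the SIS model on a strongly connected graph, the answer is classical [12]. Below a spectral threshold the healthy state attracts all solutions, and above it a unique endemic equilibrium attracts all nonzero ones. The underlying reasons are monotonicity and concavity [15].

A graph records only pairwise contacts, whereas a *hypergraph* also records group interactions. These add convex terms to the infection rate and can produce bistability [9]. Cisneros-Velarde and Bullo [2] gave sufficient conditions for extinction, bistability and global endemic behavior on a hypergraph. Bi-virus and discrete-time counterparts appear in [7, 13].

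A pathogen may also travel through a medium such as water, which leads to the *SIWS models* of [10, 14]. Cui, Liu, Jardón-Kojakhmetov and Cao [4] combined the two mechanisms. Their main result is the description of the single-virus dynamics in [4, Theorems 4.2–4.6], which culminates in the global stability of the endemic equilibrium. We refer throughout to the 2023 preprint [4], and have not compared it with the text of the journal version [5].

The proofs in [4] follow [2] and treat each regime separately. They use a Lyapunov function for extinction, an auxiliary map and two applications of Brouwer's theorem for existence, and an expansion of the Jacobian for local stability. Global stability requires a further factorization $\dot z=D(z,z^*)(z-z^*)$, a term-by-term estimate of this two-point matrix, and Coppel's inequality. A perturbation argument in the manner of [17] is another possible route, but it takes the global theorem for graphs as an input.

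The purpose of this paper is to replace these steps by the comparison principle and one inequality, Lemma 4.2. In logarithmic coordinates, the recovery rates disappear from the Jacobian, and its weighted row sums are controlled by the degrees of the monomials. The equilibrium plays no part in this computation. The inequality has one parameter $\eta$: the value $\eta=1$ gives local stability at high infection levels, and a small $\eta$ gives global stability.

The general tools are known. Comparison and monotone trajectories are standard [16]. Contraction in logarithmic coordinates is contraction in a Thompson-type metric; see [6] for order-preserving flows, [3] for state-dependent weighted maximum norms, and [18] for a recent application to Michaelis–Menten networks. The box above a small Perron vector comes from [2, 4], and our weights at $\eta=1$ correspond to the test vector $(x^*/2,w^*)$ of [4]. What we add is the degree count with an adjustable weight on the resources.

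The paper is organized as follows. Sections 2 and 3 contain the comparison lemmas and the model. Section 4 proves the results of [4, Theorems 4.2–4.6], with the main one as Theorem 4.5. One printed hypothesis of [4] needs interpretation, which Remark 1 explains. Section 5 treats bi-virus coexistence, section 6 treats small monotone non-polynomial interactions, and section 7 gives examples. We do not revisit the remaining results of [4], such as generic convergence, for which see also [7].

## 2. Preliminaries

*Notation:* For vectors, $a\le b$ and $a\ll b$ mean $a_i\le b_i$ and $a_i<b_i$ for all $i$, and $[a,b]=\{z: a\le z\le b\}$. For $y\gg\mathbf 0$, we put $\|p\|_y=\max_i|p_i|/y_i$. The spectral radius of a matrix $A$ is $\rho(A)$, and the largest real part of its eigenvalues is $s(A)$. A matrix is Metzler if its off-diagonal entries are nonnegative. The Jacobian of a map $G$ is $J_G$.

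We use three textbook facts.

- *Perron–Frobenius* [8]. An irreducible Metzler matrix $A$ has an eigenvector $y\gg\mathbf 0$ with eigenvalue $s(A)$. If $A$ is nonnegative, then $s(A)=\rho(A)$.
- *Nagumo* [1]. A compact convex polytope is positively invariant under a $C^1$ vector field that does not point outward on any facet.
- *Linearization* [11]. An equilibrium with a Hurwitz Jacobian is locally exponentially stable.

The next two lemmas are also standard. We include their proofs for completeness.

**Lemma 2.1 (Linear comparison).** *Let $A(t)$ be continuous and Metzler, and let $p(t)$ be $C^1$, for $0\le t\le T$.*

i) *If $\dot p\ge Ap$ and $p(0)\ge\mathbf 0$, then $p(t)\ge\mathbf 0$.*

ii) *Suppose $A(t)y\le-cy$ for a fixed $y\gg\mathbf 0$. If $\dot p\le Ap$, then $p(t)\le e^{-ct}\|p(0)\|_y\,y$. If $\dot p=Ap$, then $\|p(t)\|_y\le e^{-ct}\|p(0)\|_y$.*

*In particular, a constant Metzler matrix with $Ay\ll\mathbf 0$ for some $y\gg\mathbf 0$ is Hurwitz.*

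*Proof.* Choose $L$ with $A(t)+LI\ge0$. Then $q=e^{Lt}p$ solves $\dot q=(A+LI)q+r$ with $r(t)\ge\mathbf 0$. All Picard iterates of this equation are nonnegative, which gives i). For ii), apply i) to $e^{-ct}\|p(0)\|_y\,y-p$. When $\dot p=Ap$, do the same with $-p$. ∎

**Lemma 2.2 (Monotone systems).** *Let $G$ be $C^1$ near a compact convex set $K$, with $J_G$ Metzler on $K$.*

i) *If two $C^1$ curves in $K$ satisfy $\dot y\le G(y)$, $\dot z\ge G(z)$ and $y(0)\le z(0)$, then $y(t)\le z(t)$.*

ii) *Let $K$ be positively invariant for $\dot z=G(z)$, and let $a\le b$ be points of $K$ with $G(a)\ge\mathbf 0\ge G(b)$. Then $K\cap[a,b]$ is positively invariant and contains an equilibrium.*

iii) *If $J_G\kappa\ll\mathbf 0$ on $K$ for a fixed $\kappa\gg\mathbf 0$, then there is $c>0$ such that any two solutions staying in $K$ satisfy $\|z(t)-y(t)\|_\kappa\le e^{-ct}\|z(0)-y(0)\|_\kappa$.*

*Proof.* We have $G(z)-G(y)=A(z-y)$, where $A$ is the average of $J_G$ over the segment from $y$ to $z$. This matrix is Metzler, and in case iii) compactness gives $A\kappa\le-c\kappa$ with a uniform $c>0$. Thus i) and iii) follow from Lemma 2.1 with $p=z-y$.

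In ii), comparison with the constant curves $a$ and $b$ gives invariance. The solution starting at $a$ then satisfies $z(\tau)\ge z(0)$ for all $\tau\ge0$, so $z(t+\tau)\ge z(t)$ by i). It is nondecreasing and bounded, and hence converges to an equilibrium. ∎

## 3. Model Set-up

Consider $n\ge1$ populations with infection levels $x$, and $m\ge1$ resources with pathogen concentrations $w$. Put $z=(x,w)$, and let $\chi_i=1$ for $i\le n$ and $\chi_i=0$ for $i>n$. The higher-order SIWS model [4, (4.1)] is

$$\dot z_i=G_i(z):=-\delta_iz_i+(1-\chi_iz_i)\,g_i(z),\qquad g_i=f_i+h_i,\qquad i=1,\dots,n+m. \tag{3.1}$$

Here $f_i=(B_fz)_i$ is the pairwise interaction and $h_i=z^\top B_{fi}z$ is the higher-order interaction. We write $H=(h_i)$, $D_f=\operatorname{diag}(\delta_i)$ and $Z=\operatorname{diag}(\chi_iz_i)$. Resources do not interact with each other, so only the following monomials occur.

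| | monomials of $f_i$ | monomials of $h_i$ |
|---|---|---|
| population, $i\le n$ | $x_j,\ w_k$ | $x_jx_k,\ x_jw_k$ |
| resource, $i>n$ | $x_j$ | $x_jx_k$ |

In particular, $g_i$ depends only on $x$ when $i>n$. We keep the assumptions of [4].

**Assumption 1.** All $\delta_i$ are positive, and $B_f$ and all $B_{fi}$ are nonnegative.

**Assumption 2.** $B_f$ is irreducible.

As in [4], initial conditions and equilibria are taken in the domain $\bar{\mathbf D}=[\mathbf 0,u]$, where

$$u=(\mathbf 1,w_{\max}),\qquad w_{j\max}=g_{n+j}(\mathbf 1)/\delta_{n+j}.$$

The reproduction number is $R_0=\rho(D_f^{-1}B_f)$. The origin is the *healthy state*, and an equilibrium $z^*\gg\mathbf 0$ is *endemic*.

## 4. Analytical Results

**Lemma 4.1 (General properties).** *Under Assumptions 1–2, the system (3.1) has the following properties.*

i) *$\bar{\mathbf D}$ is positively invariant, and $J_G$ is Metzler on it.*

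ii) *If $z(0)\ne\mathbf 0$, then $z(t)\gg\mathbf 0$ for $t>0$. Every nonzero equilibrium is endemic and has $x^*\ll\mathbf 1$.*

iii) *If $a\in\bar{\mathbf D}\setminus\{\mathbf 0\}$ and $G(a)\ge\mathbf 0$, then $[a,u]$ is positively invariant and contains an endemic equilibrium.*

*Proof.* For $j\ne i$, we have $\partial_jG_i=(1-\chi_iz_i)\partial_jg_i\ge0$. Where $z_i=0$, we have $G_i\ge0$. Where $z_i=u_i$, we have $G_i=-\delta_i<0$ if $i\le n$, and $G_i=g_i(z)-g_i(u)\le0$ if $i>n$. This proves i), and shows that $G(u)\le\mathbf 0$ and that $x^*\ll\mathbf 1$ at equilibria.

With $L=\max_i(\delta_i+g_i(u))$, we have $\dot z\ge(B_f-LI)z$. Lemma 2.1 gives $z(t)\ge e^{-Lt}e^{tB_f}z(0)$. For $t>0$, the matrix $e^{tB_f}$ has positive entries by irreducibility, which proves ii). Statement iii) now follows from Lemma 2.2 ii) with $b=u$. ∎

For $z\gg\mathbf 0$, we put $\xi_i=\log z_i$. The system becomes

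$$\dot\xi_i=\Phi_i(\xi):=\Big(\frac1{z_i}-\chi_i\Big)g_i(z)-\delta_i .$$

Since $g$ is nondecreasing, $J_\Phi$ is Metzler wherever $x\le\mathbf 1$. The next lemma is the core of the paper.

**Lemma 4.2 (Degree count).** *Let Assumptions 1–2 hold, let $\eta>0$, and put $\kappa=(\mathbf 1_n,(1+\eta)\mathbf 1_m)$. Then $J_\Phi\kappa\ll\mathbf 0$ at every $z\gg\mathbf 0$ such that*

$$H(z)\ll\eta\,g(z)\qquad\text{and}\qquad \frac{2\eta}{1+2\eta}\le x_i\le1\quad(i\le n). \tag{4.1}$$

*Consequently:*

i) *An endemic equilibrium satisfying (4.1) is locally exponentially stable.*

ii) *If (4.1) holds throughout a box $[a,u]$ with $a\gg\mathbf 0$, then there are $C,c>0$ such that any two solutions staying in the box satisfy $\|z(t)-y(t)\|\le Ce^{-ct}\|z(0)-y(0)\|$. In particular, the box contains at most one equilibrium.*

*Proof.* Differentiation along $\kappa$ in the variables $\xi$ is the operator $E=\sum_j\kappa_jz_j\,\partial/\partial z_j$. Hence

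$$z_i\,(J_\Phi\kappa)_i=(1-\chi_iz_i)\,Eg_i-\kappa_ig_i .$$

The operator $E$ multiplies each monomial by its weighted degree, where $x_j$ counts $1$ and $w_k$ counts $1+\eta$. By the table in section 3,

$$\begin{aligned}
i>n:&\qquad Eg_i=f_i+2h_i=g_i+h_i<(1+\eta)g_i,\\
i\le n:&\qquad Eg_i\le(1+\eta)f_i+(2+\eta)h_i=(1+\eta)g_i+h_i<(1+2\eta)g_i .
\end{aligned}$$

Since $0\le1-x_i\le1/(1+2\eta)$, we obtain $(J_\Phi\kappa)_i<0$ in both cases.

At an equilibrium satisfying (4.1), $J_\Phi$ is therefore Hurwitz by Lemma 2.1, which gives i). The logarithm is a bi-Lipschitz map of $[a,u]$ onto another box, so ii) is Lemma 2.2 iii) applied to $\Phi$. ∎

We now go through the three regimes.

**Theorem 4.3 (Healthy state).** *Let Assumptions 1–2 hold, and let $M$ be obtained from $B_f$ by adding $u^\top B_{fi}$ to its $i$th row, for each $i$. The healthy state is locally exponentially stable if $R_0<1$. It is globally exponentially stable in $\bar{\mathbf D}$ if $\rho(D_f^{-1}M)<1$.*

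*Proof.* Let $A=B_f$ in the first case and $A=M$ in the second. A Perron vector $y$ of $D_f^{-1}A$ satisfies $(A-D_f)y\ll\mathbf 0$. Both claims follow from Lemma 2.1, because $J_G(\mathbf 0)=B_f-D_f$ and $\dot z\le(M-D_f)z$ on $\bar{\mathbf D}$. ∎

**Theorem 4.4 (High infection levels).** *Let Assumptions 1–2 hold, and define $a=(\frac23\mathbf 1,w^\circ)$ by $w_j^\circ=g_{n+j}(\frac23\mathbf 1)/\delta_{n+j}$.*

i) *There is at most one equilibrium with $x^*\ge\frac23\mathbf 1$. If it exists, it is locally exponentially stable.*

ii) *If $g_i(a)\ge2\delta_i$ for all $i\le n$, then this equilibrium exists and attracts all of $[a,u]$.*

iii) *Put $\tilde u_i=u_i$ if $B_{fi}\ne\mathbf 0$, and $\tilde u_i=0$ otherwise. There is an endemic equilibrium $z^*\ge\frac23\tilde u$ whenever $\tilde u\ne\mathbf 0$ and*

$$\tfrac32B_f\tilde u+H(\tilde u)\ge\tfrac92D_f\tilde u. \tag{4.2}$$

*Proof.* Since $B_f$ has no zero row, $a\gg\mathbf 0$ and $H\ll g$ on $[a,u]$. Thus (4.1) holds on $[a,u]$ with $\eta=1$. By the resource equations, every equilibrium with $x^*\ge\frac23\mathbf 1$ lies in this box, so Lemma 4.2 gives i).

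The hypothesis of ii) says exactly that $G(a)\ge\mathbf 0$, so Lemmas 4.1 iii) and 4.2 ii) apply.

For iii), put $b=\frac23\tilde u$. Then (4.2) reads $g(b)\ge3D_fb$. Since $1-\chi_ib_i\ge\frac13$, we get $G(b)\ge\mathbf 0$, and Lemma 4.1 iii) applies. ∎

**Remark 1.** Statement i) contains [4, Theorem 4.4], without its hypotheses that all $B_{fi}\ne\mathbf 0$ and $w^*\ge\frac23w_{\max}$. When $R_0<1$, statement ii) and Theorem 4.3 give bistability.

Statement iii) is [4, Theorem 4.3]. The hypothesis there is printed as $\theta\ge4.5$, but the formula for $\theta$ takes a minimum over rows of a matrix and does not specify a scalar. Condition (4.2) is the inequality that the proof in [4] uses. Reading $\theta$ as the smallest entry of $D_f^{-1}g(\tilde u)$ would make the statement false; see section 7.3.

We now reach the main theorem.

**Theorem 4.5 (Global stability of the endemic equilibrium).** *Let Assumptions 1–2 hold and $R_0>1$. Take $v\gg\mathbf 0$ with $B_fv=R_0D_fv$, scaled so that $\max_{i\le n}v_i=\frac12(1-1/R_0)$. Put $\eta=\frac12\min_{i\le n}v_i$.*

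i) *The box $[v,u]$ is positively invariant and contains an endemic equilibrium $z^*$. Every solution starting in $\bar{\mathbf D}\setminus\{\mathbf 0\}$ enters this box at some finite time $T$. In particular, the healthy state is unstable.*

ii) *Suppose in addition that*

$$H(u)\ll\eta\,B_fv. \tag{4.3}$$

*Then $z^*$ is the only endemic equilibrium, and it is globally exponentially stable in $\bar{\mathbf D}\setminus\{\mathbf 0\}$. That is, it is locally exponentially stable, and there are $C,c>0$ such that every nonzero solution satisfies*

$$\|z(t)-z^*\|\le Ce^{-c(t-T)}\|z(T)-z^*\|,\qquad t\ge T.$$

*For fixed $D_f$ and $B_f$, condition (4.3) holds whenever all $B_{fi}$ are sufficiently small.*

*Proof.* We have $v_i<1$ for $i\le n$, and hence $\delta_iv_i\le f_i(v)\le g_i(u)=\delta_iu_i$ for $i>n$. Thus $v\le u$. Put $\mu=\frac12(R_0-1)\min_i\delta_i$. For $0<\sigma\le1$,

$$G(\sigma v)\ge-\sigma D_fv+\tfrac12(1+1/R_0)\,\sigma B_fv=\tfrac12(R_0-1)\,\sigma D_fv\ge\mu\sigma v. \tag{4.4}$$

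Taking $\sigma=1$, Lemma 4.1 iii) gives the invariance of $[v,u]$ and the equilibrium $z^*$.

By Lemma 4.1 ii), a nonzero solution has $z(1)\ge\sigma_0v$ for some $\sigma_0\in(0,1]$. By (4.4), the curve $y(t)=\sigma_0e^{\mu(t-1)}v$, $t\ge1$, satisfies $\dot y\le G(y)$ until the time $T$ at which it reaches $v$. Lemma 2.2 i) gives $z(T)\ge v$, which proves i).

Under (4.3), every $z\in[v,u]$ satisfies

$$H(z)\le H(u)\ll\eta B_fv\le\eta\,g(z)\qquad\text{and}\qquad x_i\ge2\eta .$$

So (4.1) holds on $[v,u]$. This box contains every nonzero equilibrium by i), and Lemma 4.2 proves ii).

Finally, $v$ and $\eta$ do not depend on the $B_{fi}$. As these matrices tend to zero, $u$ stays bounded and $H(u)\to\mathbf 0$, so (4.3) eventually holds. ∎

**Remark 2.** Theorems 4.3 and 4.5 i) give [4, Theorems 4.2 and 4.5]. Theorem 4.5 ii) gives [4, Theorem 4.6] without the requirement that the resource-to-person rates $\beta^w_{ij}$ be small. That requirement arises in [4] because the resources receive twice the weight of the populations, whereas here the ratio is $1+\eta$. Some dependence on the initial state, here through $T$, is unavoidable because the origin is an equilibrium.

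**Remark 3.** As in [4], smallness is measured against a Perron vector, and so depends on $D_f$ and $B_f$. It can be made independent of the $\beta^w_{ij}$ when direct spreading alone is strongly connected and supercritical. Write

$$B_f=\begin{bmatrix}B&B_w\\C_w&\mathbf 0\end{bmatrix},\qquad D_f=\begin{bmatrix}D&\mathbf 0\\\mathbf 0&D_w\end{bmatrix}.$$

Suppose that $B$ is irreducible and $r=\rho(D^{-1}B)>1$, with Perron vector $y$. Then $v=(y,r^{-1}D_w^{-1}C_wy)\gg\mathbf 0$ satisfies $B_fv\ge rD_fv$ for every admissible $B_w$. This inequality is all that the proof needs, with $r$ in place of $R_0$. After scaling $v$ accordingly, the single condition $H(u)\ll\eta rD_fv$ serves for all $B_w$.

## 5. Extension to the bi-virus competing model

Let two viruses, $\nu=1,2$, have their own parameters and domains $\bar{\mathbf D}^\nu$. The competing model of [4] is

$$\dot z^\nu=G^\nu(z^1,z^2):=-D_f^\nu z^\nu+(I-Z^1-Z^2)\,g^\nu(z^\nu) \tag{5.1}$$

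on $K=\{(z^1,z^2)\in\bar{\mathbf D}^1\times\bar{\mathbf D}^2: x^1+x^2\le\mathbf 1\}$.

The next result is [4, Theorem 5.4], where $\rho$ is printed for $s$. The proof there adapts [10] and uses two auxiliary maps and Brouwer's theorem. The usual argument for competitive systems [16, 19] is shorter; see also [7] for hypergraphs without resources.

**Theorem 5.1 (Coexisting equilibrium).** *Let each virus satisfy Assumptions 1–2 and have a single-virus endemic equilibrium $z^{\nu*}$. Put $A^\nu=-D_f^\nu+(I-Z^{(3-\nu)*})B_f^\nu$. If $s(A^1)>0$ and $s(A^2)>0$, then (5.1) has an equilibrium $(\hat z^1,\hat z^2)\gg\mathbf 0$ in $K$.*

*Proof.* The set $K$ is positively invariant, by the boundary check of Lemma 4.1 and because $\dot x_i^1+\dot x_i^2<0$ where $x_i^1+x_i^2=1$. In the variables $(z^1,-z^2)$, the Jacobian is Metzler on $K$.

Since $x^{1*},x^{2*}\ll\mathbf 1$, each $A^\nu$ is irreducible and Metzler. Let $y^\nu\gg\mathbf 0$ be its Perron vector. For small $\epsilon>0$, the point $(z^1,z^2)=(\epsilon y^1,z^{2*})$ lies in $K$, and there

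$$G^1=\epsilon\,s(A^1)y^1+O(\epsilon^2)\gg\mathbf 0,\qquad G^2=-Z^1g^2(z^{2*})\le\mathbf 0 .$$

Symmetrically, $G^1\le\mathbf 0\ll G^2$ at $(z^{1*},\epsilon y^2)$. Lemma 2.2 ii), in the variables $(z^1,-z^2)$, gives an equilibrium in $K$ with $\epsilon y^\nu\le\hat z^\nu\le z^{\nu*}$. ∎

## 6. General higher-order interactions

For a small non-polynomial higher-order term, [4, section 6] establishes a locally stable endemic equilibrium. When the term is nondecreasing, our proof gives global stability.

**Theorem 6.1 (Global stability for general interactions).** *Let $D_f$ and $B_f$ be as in section 3, satisfying Assumptions 1–2, with $R_0>1$. Let $H$ be $C^1$ near the nonnegative orthant and nondecreasing on it. Suppose that $H(\mathbf 0)=\mathbf 0$ and that the last $m$ components of $H$ depend only on $x$. For all sufficiently small $\epsilon\ge0$, the system (3.1) with $g(z)=B_fz+\epsilon H(z)$ satisfies the conclusions of Theorem 4.5 i) and ii).*

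*Proof.* The proofs of Lemma 4.1 and Theorem 4.5 i) apply unchanged, and $J_\Phi$ is still Metzler. The upper corner of the domain satisfies $u(\epsilon)\le u(1)$ for $\epsilon\le1$. For $\epsilon=0$, Lemma 4.2 gives $J_\Phi\kappa\ll\mathbf 0$ on the compact box $[v,u(1)]$, with $v$ and $\eta$ as in Theorem 4.5. By continuity, this inequality persists for small $\epsilon$. Consequences i) and ii) of Lemma 4.2 then follow as before. ∎

## 7. Examples

In each example, $n=m=1$ and $\delta_1=\delta_2=1$.

**7.1. Purely indirect spreading.** Let $g_1=4w+\epsilon xw$ and $g_2=x+\epsilon x^2$. Then $R_0=2$, $v=(\frac14,\frac18)$ and $\eta=\frac18$, and (4.3) holds for $0\le\epsilon<\frac1{32}$. Here $R_0=\sqrt{\beta^w_{11}}$, so a small resource-to-person rate would be incompatible with $R_0>1$.

**7.2. Bistability.** Let $g_1=0.1w+8xw$ and $g_2=0.1x+0.9x^2$. Then $R_0=0.1$, $a=(\frac23,\frac7{15})$ and $g_1(a)>2$. The healthy state is locally stable, and a stable endemic equilibrium attracts $[\frac23,1]\times[\frac7{15},1]$.

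**7.3. The reading of $\theta$.** Let $g_1=(0.1+x)w$ and $g_2=0.1x+4.5x^2$. Then $\tilde u=(1,4.6)$, and both entries of $g(\tilde u)=(5.06,4.6)$ exceed $4.5$. However, an endemic equilibrium would satisfy

$$1=(1-x)(0.1+x)(0.1+4.5x)\le4.5(1-x)(0.1+x)^2\le\tfrac23(1.1)^3<1 .$$

## 8. Conclusion and future works

In this paper, we derived the single-virus existence and stability results [4, Theorems 4.2–4.6] from the comparison principle and a count of weighted degrees. Local stability at high infection levels and global stability under weak group interactions are two cases of the same inequality. The proof also removes the restriction on resource-to-person rates and makes the restriction on higher-order rates explicit.

Condition (4.3) is only sufficient, and it becomes restrictive as $R_0$ decreases to $1$. Determining the exact parameter range in which the endemic equilibrium is unique is a natural next step.
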